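# The Worst-Case $\ell_1$ Penalty Threshold for Multi-Affine Programs over Disjoint Doubly Stochastic Matrices Is Unbounded but Polylogarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Liu proved that the $\ell_1$ penalty is exact for multi-affine programs with generalized complementarity constraints over products of polytopes. Their theorem does not say how large the penalty parameter must be. We study this question on the constraints of their motivating example: $n$ doubly stochastic $K\times K$ matrices with zero trace and disjoint supports, where $2\le n\le K-1$. Let $\beta^*(n,K)$ be the worst exactness threshold over multi-affine objectives that are $1$-Lipschitz in the entrywise $\ell_1$ norm, and let $\kappa=K/(K-n)$. We first construct linear objectives showing that $\beta^*(n,K)\ge\frac18\log\kappa-3$, so exactness cannot be made dimension-free. We then prove that $\beta^*(n,K)=O(\min\{\kappa^2,\log^3K\log\log K\})$, whereas the original argument gives $2nK$. Hence the threshold is bounded exactly when $n/K$ stays away from $1$, and its maximum over $n$ is $(\log K)^{\Theta(1)}$. The proofs identify the threshold with the cost per collision of repairing an array into a Latin rectangle.

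## 1 Introduction

A multi-affine program over disjoint doubly stochastic matrices is a problem of the form

$$
\begin{array}{cl}
\min\limits_{Z} & f(Z)\\
\text{s. t.} & X_i\mathbf 1=X_i^\top\mathbf 1=\mathbf 1,\quad \operatorname{Tr}X_i=0,\quad X_i\ge0,\quad i=1,\dots,n,\\
& \langle X_i,X_j\rangle=0,\quad i\ne j.
\end{array}\tag{P}
$$

Here $Z=(X_1,\dots,X_n)$, each $X_i$ lies in $\mathbb R^{K\times K}$, and $f$ is affine in each block. Let $\Omega$ be the set defined by the first line of constraints, and let $\mathcal F$ be the feasible set. We assume $2\le n\le K-1$; for larger $n$ the problem is infeasible. These constraints arise from multi-marginal optimal transport for $n+1$ electrons on $K$ cells of equal mass [6].

The last line of (P) consists of generalized complementarity constraints. Moving them into the objective gives

$$
\min_{Z\in\Omega}\ f(Z)+\beta p(Z),\qquad p(Z):=\sum_{i<j}\langle X_i,X_j\rangle. \tag{P$_\beta$}
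$$

Let $\bar\beta(f)$ be the least $\bar\beta\ge0$ such that (P) and (P$_\beta$) have the same optimal solutions for all $\beta>\bar\beta$. This threshold scales with $f$, so we normalize and put

$$
\beta^*(n,K):=\sup\{\bar\beta(f): f\text{ multi-affine},\ |f(Z)-f(Z')|\le\|Z-Z'\|_1\text{ on }\Omega\}.
$$

We ask how $\beta^*(n,K)$ grows with the size of the problem.

### 1.1 Literature Review

The relevant work falls into two groups, one on exact penalties and one on Latin squares.

The classical route to exactness goes through the error bound $\operatorname{dist}(Z,\mathcal F)\le\tau p(Z)$; see [13]. Hu and Liu [7] show that this bound can fail for (P). They prove exactness nonetheless, from the finiteness of the vertex set. Since $p$ is an integer at the vertices of $\Omega$, their argument yields $\beta^*(n,K)\le2nK$. Recent work on linear complementarity constraints [8] expresses sufficient parameters through Hoffman constants and notes that these are hard to estimate. Neither approach tells whether the threshold of (P) has to grow.

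A feasible vertex of $\Omega$ is a Latin rectangle, and the difference of two Latin squares is called a trade. Drápal and Kepka [3] prove that trades in the cyclic square of prime order $K$ have size $\Omega(\log K)$. Szabados [14] shows that this order is attained. Cavenagh and Ramadurai [1] find a trade of size at most $8\sqrt K$ in every Latin square. These results concern the existence of some trade in an exact square. A bound on $\beta^*$ requires more: one must remove prescribed collisions from an array that may have many of them.

### 1.2 Contributions

With $\kappa:=K/(K-n)$ and an absolute constant $C$, we prove that

$$
\tfrac18\log\kappa-3\ \le\ \beta^*(n,K)\ \le\ C\min\{\kappa^2,\ \log^3K\,\log\log K\}\qquad(2\le n\le K-1).
$$

The lower bound rules out a dimension-free version of the theorem in [7], even for linear objectives on that paper's transport constraints. The upper bounds show that the theorem does become dimension-free when $n/K$ stays away from $1$, and that a polylogarithmic parameter always suffices. We do not determine the exact power of the logarithm. The objective in our lower bound is constructed for the purpose and is not the Coulomb energy.

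We borrow several ideas. The determinant estimate in Lemma 2 follows the approach used for cyclic squares (see [3, 14]), extended here to rectangles and to all $K$. The proof of Theorem 2 uses a standard diameter argument for Eulerian digraphs (compare [2]). Lemma 5 adapts the closed-walk method for rainbow cycles [10, 11, 12]. The local moves in Lemma 8 are related to those of Jacobson and Matthews [9].

### 1.3 Notations and Organization

Rows and columns are indexed by $\mathbb Z_K$. A *line* is a row or a column, and a *position* is a pair $(a,b)$ of a row and a column. We write $E_{ab}$ for the matrix unit, $\|\cdot\|_1$ for the sum of the absolute values of all entries, and $\log$ for the natural logarithm.

By the Birkhoff–König theorem [4, 5], a vertex of $\Omega$ is a tuple of permutations $\pi_1,\dots,\pi_n$ without fixed points. We call $\pi_i$ *layer* $i$. The triples $(i;a,\pi_i(a))$ are its *tokens*, and such a token sits at the position $(a,\pi_i(a))$. The *cost* of passing from $\pi$ to $\pi'$ is the number of pairs $(i,a)$ with $\pi_i(a)\ne\pi_i'(a)$. It equals half their $\ell_1$ distance.

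Section 2 gives the lower bound, Section 3 proves the upper bounds, and Section 4 lists what remains open.

## 2 An Instance beyond Every Dimension-Free Threshold

We first express the threshold in combinatorial terms. For a vertex $V$ of $\Omega$, let $d(V)$ be its $\ell_1$ distance to the nearest feasible vertex.

**Lemma 1.** *We have $\beta^*(n,K)=\max_V d(V)/p(V)$, where $V$ ranges over the infeasible vertices. The supremum defining $\beta^*$ is attained by a linear objective with coefficients $\pm1$.*

*Proof.* Let $\tau$ be the maximum. Let $f$ be a normalized objective, and let $f^*$ be the optimal value of (P). Every vertex satisfies $f(V)\ge f^*-d(V)\ge f^*-\tau p(V)$.

Any $Z\in\Omega$ is the mean of a random vertex $V$ with independent blocks. Multi-affinity gives $f(Z)=\mathbb Ef(V)$ and $p(Z)=\mathbb Ep(V)$. Hence $f+\tau p\ge f^*$ on $\Omega$, and so $\bar\beta(f)\le\tau$.

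Conversely, let $V$ attain the maximum and put $f(Z)=\|Z-V\|_1$. On $\Omega$ this is a constant plus a linear function with coefficients $\pm1$. By the representation above, feasible points are means of feasible vertices, so $f^*=d(V)$. For $\beta<\tau$ we get $f(V)+\beta p(V)<f^*$, and exactness fails. ∎

The same averaging gives $\operatorname{dist}_{\ell_1}(Z,\operatorname{conv}\mathcal F)\le\beta^*p(Z)$ on $\Omega$. Thus the error bound refuted in [7] becomes true when $\mathcal F$ is replaced by its convex hull.

Put $q:=K-n$. Let $V^*$ be the feasible vertex with $\pi_i(a)=a+i$. The *offset* of a token $(i;a,b)$ is $b-a-i\in\mathbb Z_K$. Feasible vertices near $V^*$ can use only special offsets.

**Lemma 2.** *Let $W$ be a feasible vertex at cost at most $t$ from $V^*$, and let $s$ be the offset of one of its tokens. Then there is an integer $1\le m\le3^t$ such that $ms$ is congruent modulo $K$ to an integer of absolute value at most $t3^tq$.*

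*Proof.* We may assume $s\ne0$. Label each position by the layer occupying it, or by $0$ if there is none. Let $\ell^*$ and $\ell$ be the labelings for $V^*$ and $W$, and let $P$ be the set where they differ. Then $|P|\le2t$, and at most $t$ positions of $P$ have $\ell^*=0$.

On every line, each label occurs equally often in the two labelings. Expanding the squares therefore gives the identity

$$
\sum_{(a,b)\in P}\big(y_b-x_a-z_{\ell^*(a,b)}\big)^2=\sum_{(a,b)\in P}\big(y_b-x_a-z_{\ell(a,b)}\big)^2
$$

in real variables $x_a,y_b,z_i$, where $z_0:=0$.

The chosen token contributes one of the linear forms on the right, say $\phi$. It vanishes wherever all the forms on the left vanish, so it lies in their span. Choose a basis $\phi_1,\dots,\phi_r$ among the forms on the left, where $r\le2t$. All coefficient vectors have Euclidean norm at most $\sqrt3$. Cramer's rule and Hadamard's inequality give integers with

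$$
m\phi=\sum_j m_j\phi_j,\qquad 1\le m\le3^t,\quad |m_j|\le3^t.
$$

Evaluate this modulo $K$ at $x_a=a$, $y_b=b$, $z_i=i$. The left side becomes $ms$. A form $\phi_j$ with nonzero label vanishes. A form with label $0$ takes a value in $\{0,-1,\dots,1-q\}$, and there are at most $t$ such forms. ∎

**Theorem 1.** *For $2\le n\le K-1$ we have $\beta^*(n,K)\ge\frac18\log\kappa-3$.*

*Proof.* Let $t=\lfloor\log_{36}\kappa\rfloor$. The claimed bound is negative if $t\le4$, so assume $t\ge5$. Put

$$
s=t3^tq+1,\qquad u=\lfloor(t-1)/4\rfloor\ge1.
$$

Then $(3^t+1)s\le4t9^tq\le36^tq\le K$. Hence $s\le ms\le K-s$ for $1\le m\le3^t$. By Lemma 2, a feasible vertex with a token of offset $\pm s$ is at cost more than $t$ from $V^*$. Moreover $1+s\le n$, because $s\le K/4$ and $q\le K/36$.

Obtain $V$ from $V^*$ by redefining

$$
\begin{aligned}
\pi_1(js)&=1+(j+1)s, & \pi_{1+s}(js)&=1+js\qquad(0\le j<u),\\
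\pi_1(us)&=1, & \pi_{1+s}(-s)&=1+us.
\end{aligned}
$$

In each of the two layers this permutes $u+1$ values cyclically. No fixed point appears, since $s>1$ and $(u+2)s<K$. So $V$ is a vertex, at cost $2u+2$ from $V^*$. The first line of the definition only exchanges positions between two layers. Hence $p(V)\le2$.

That line creates $2u$ tokens of offset $\pm s$. A feasible vertex containing none of them is at cost at least $2u$ from $V$. A feasible vertex containing one of them is at cost at least $t+1-(2u+2)\ge2u$ from $V$. Thus $d(V)\ge4u$, and in particular $V$ is infeasible. Lemma 1 gives

$$
\beta^*\ge2u\ge\frac{t-4}2\ge\frac18\log\kappa-3.\qquad∎
$$

Before turning to upper bounds, we note that they need equal masses. The following variant of the perturbation in [7] shows this. Take $n=2$, $K\ge6$ and $0<\varepsilon<1$, and raise the sums of row $0$ and column $0$ to $1+\varepsilon$. With $P_i$ the matrix of $a\mapsto a+i$, put

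$$
X_i^c=P_i+\varepsilon(E_{0c}-E_{c-i,c}+E_{c-i,0}).
$$

The pair $(X_1^3,X_2^5)$ is feasible, while $p(X_1^3,X_2^3)=\varepsilon^2$. Let $f$ be the total mass of the blocks $X_i$ outside the respective supports of $X_i^3$. At a feasible point, some $X_i$ vanishes at $(0,3)$. Its entry at $(0,i)$ is at most $1$, so $f\ge\varepsilon$. The threshold is therefore at least $1/\varepsilon$.

## 3 Main Results

By Lemma 1, we must repair a vertex at a small cost per collision. It is convenient to add layers until there are $K$ of them.

A *stack* is a tuple $\pi=(\pi_0,\dots,\pi_{K-1})$ of permutations with $\pi_0=\mathrm{id}$. Its *load* $M$ is the sum of its permutation matrices, and a *hole* is a position of load $0$. On each line, the number of holes equals $\sum(M-1)_+$. A stack is *$h$-balanced* if every line has at most $h$ holes. If a stack has no holes, its layers $1,\dots,n$ form a feasible vertex.

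The *owner* $o(a,b)$ is the largest $i$ with $\pi_i(a)=b$, and we set $o(a,b)=0$ at holes. A position of load at least $2$ has a nonzero owner. We often use that **the nonzero owners along a line are distinct**.

A stack $\pi'$ *realizes* a matrix $Y$ if its load is $M+Y$. It does so *within* a set $S$ of layers if it agrees with $\pi$ outside $S$. Realizations within disjoint sets can be combined, and then their matrices and their costs add.

The *rectangle* of a quadruple $(a,b,a',b')$ is

$$
Q(a,b,a',b')=E_{ab'}+E_{a'b}-E_{ab}-E_{a'b'}.
$$

Its *negative positions* are $(a,b)$ and $(a',b')$. If one nonzero layer has tokens at both, a swap of two values in that layer realizes $Q$ at cost at most $2$. We call $Q$ a *repair rectangle* if $(a,b')$ is a hole and both negative positions have load at least $2$.

**Lemma 3.** *Let $h\ge1$ be an integer. Suppose that, in every $h$-balanced stack, every repair rectangle can be realized by changing at most $R$ tokens of the layers $1,\dots,n$. Then*

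$$
\beta^*(n,K)\le\max\{4K^2/h^2,\ 16+4R\}.
$$

*Proof.* Let $V$ be an infeasible vertex and write $p=p(V)$. If $2p>h^2$, then $d(V)\le2K^2\le4K^2p/h^2$. So assume $2p\le h^2$.

*Extension.* Adjoin the identity to $V$, and let $M_0$ be the sum of these $n+1$ permutation matrices. Put $e=\sum(M_0-1)_+\le p$ and $g=K-1-n$. A line that contributes $e'$ to $e$ contains $g+e'$ zeros of $M_0$. After discarding at most $2e$ zeros, at most $g$ remain on each line.

Increase the indicator matrix of the remaining zeros to an integer matrix with all line sums $g$. This matrix is a sum of $g$ permutation matrices. Adjoining them gives a stack with at most $2p$ holes.

*Balancing.* Suppose row $a$ has more than $h$ holes. It contains a position $(a,b)$ of load at least $2$; let $i$ be its owner. At most $h$ rows have $h$ or more holes. So there is a hole $(a,b')$ such that the row $a'=\pi_i^{-1}(b')$ has fewer than $h$ holes.

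Swap $\pi_i(a)$ and $\pi_i(a')$. This fills $(a,b')$ and can create a hole only at $(a',b')$. No column gains holes, and the sum over rows of $(\text{number of holes}-h)_+$ decreases. After at most $2p$ swaps, every row has at most $h$ holes. Treat the columns in the same way; no row gains holes in the process. The total cost is at most $8p$.

*Filling.* The row and the column of a hole each contain a position of load at least $2$. So every hole belongs to a repair rectangle. Realizing that rectangle fills the hole and creates no new one, so the stack stays $h$-balanced. At most $2p$ such steps remove all holes. Thus $d(V)\le2(8p+2pR)$, and Lemma 1 applies. ∎

When many layers have been added, they can do most of the work.

**Theorem 2.** *For $2\le n\le K-1$ we have $\beta^*(n,K)=O(\kappa^2)$.*

*Proof.* Let $g=K-1-n$. If $g<4$, then $\beta^*\le2K^2\le32\kappa^2$. Otherwise take $h=\lfloor g/4\rfloor$. By Lemma 3, it suffices to obtain $R=O(\kappa)$.

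Let $Q$ be a repair rectangle in an $h$-balanced stack, and let $H$ be the sum of the last $g$ layers. If $H$ is positive at both negative positions of $Q$, we decompose $H+Q$ into $g$ permutation matrices and are done. It therefore suffices to make $H$ positive at one negative position $(a,b)$, while keeping $M$ fixed and preserving any positivity of $H$ at the other one.

Suppose $H(a,b)=0$, so that $i=o(a,b)$ lies in $\{1,\dots,n\}$. Form a digraph on the rows with $H(x,\pi_i(y))$ arcs from $x$ to $y$. All in-degrees and out-degrees equal $g$. If an arc represents the other negative position, delete a directed cycle through that arc. At each vertex, the in-degree and out-degree remain equal and are at least $g-1$.

Because the stack is $h$-balanced, at most $|U||U'|+h\min\{|U|,|U'|\}$ arcs lead from a set $U$ to a set $U'$. Let $L_t$ be the set of vertices at distance $t$ from $a$. For $t\ge1$, as many arcs enter $L_0\cup\dots\cup L_{t-1}$ as leave it, hence at most $|L_t|(|L_{t-1}|+h)$. Counting the arcs that start in a nonempty $L_t$ gives

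$$
g-1\le|L_{t-1}|+|L_t|+|L_{t+1}|+2h.
$$

These three sets thus have at least $g/4$ elements in total, so all finite distances from $a$ are at most $12K/g$. Since in-degrees equal out-degrees, some in-neighbor of $a$ is reachable from $a$. We obtain a directed cycle $(x_t)$ through $a$ of length at most $12K/g+1$.

Let layer $i$ give the positions $(x_t,\pi_i(x_t))$ to $H$ and take the positions $(x_t,\pi_i(x_{t+1}))$ from it. This has the required effect and changes $O(\kappa)$ tokens of layer $i$. ∎

The polylogarithmic bound cannot rely on added layers, since there may be none. We first show that most rectangles have cheap realizations, and then reduce an arbitrary repair rectangle to random ones.

A *port* is a quadruple $\omega=(i,j,a,a')$ consisting of two distinct nonzero layers and two rows. Put

$$
Q(\omega)=Q(a,\pi_i(a),a',\pi_j(a')),\qquad \sigma_{ij}=\pi_j^{-1}\pi_i.
$$

Two ports in a suitable relative position can be realized together.

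**Lemma 4.** *Let $(i,j,a,a')$ be a port and let $u,v\ge1$. Put $a_t=\sigma_{ij}^t(a)$ and $a_t'=\sigma_{ij}^{-t}(a')$, and suppose that $a_0,\dots,a_u,a_0',\dots,a_v'$ are distinct. Then*

$$
Q(i,j,a_0,a_0')+Q(i,j,a_u,a_v')
$$

*has a realization $\pi'$ within $\{i,j\}$ of cost at most $2(u+v+1)$, with $\pi_j'(a_t)=\pi_i(a_t)$ for $0<t<u$.*

*Proof.* Write $b_t=\pi_i(a_t)=\pi_j(a_{t+1})$ and $b_t'=\pi_j(a_t')=\pi_i(a_{t+1}')$. Set

$$
\begin{array}{llll}
\pi_i'(a_0)=b_0', & \pi_i'(a_t)=b_{t-1}\ (0<t\le u), & \pi_i'(a_t')=b_t'\ (0<t<v), & \pi_i'(a_v')=b_u,\\[2pt]
\pi_j'(a_0')=b_0, & \pi_j'(a_t')=b_{t-1}'\ (0<t\le v), & \pi_j'(a_t)=b_t\ (0<t<u), & \pi_j'(a_u)=b_v'.
\end{array}
$$

In each layer, the new values are a rearrangement of the old ones. The load changes only in the rows $a_0,a_0',a_u,a_v'$, and there it changes by the two rectangles. ∎

We shall arrange such realizations in a cycle so that their rectangles cancel. The next lemma lets us do so with disjoint pairs of layers.

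**Lemma 5.** *Let $k\ge2$. Let $G$ be a bipartite multigraph with at most $2^k$ vertices, maximum degree at most $\Delta$, and average degree at least $d>0$. Suppose that:*

- *each vertex carries two labels, and adjacent vertices share no label;*
- *at each vertex, at most $\mu$ edges lead to vertices carrying any given label.*

*If $d^2>8k^2\Delta\mu$, then $G$ has a cycle of length $2k$ in which no two vertices share a label.*

*Proof.* Let $A$ be the adjacency matrix, and let $\Pi_\ell$ be the coordinate projection onto the vertices with label $\ell$. There are $\operatorname{Tr}A^{2k}$ closed walks of length $2k$. Fix two times that are $t$ steps apart, where $2\le t\le2k-2$. The number of walks with a shared label at these times is at most

$$
\sum_\ell\operatorname{Tr}(\Pi_\ell A^t\Pi_\ell A^{2k-t})\le\sum_\ell\operatorname{Tr}(\Pi_\ell A^2\Pi_\ell A^{2k-2})\le2\Delta\mu\operatorname{Tr}A^{2k-2}.
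$$

For the first inequality, expand in an eigenbasis of $A$ and use

$$
x^ty^{2k-t}+x^{2k-t}y^t\le x^2y^{2k-2}+x^{2k-2}y^2.
$$

The second holds because $\sum_\ell\Pi_\ell A^2\Pi_\ell$ is symmetric and nonnegative, with row sums at most $2\Delta\mu$.

Since $\operatorname{Tr}A^{2k}\ge d^{2k}$, Hölder's inequality gives

$$
\operatorname{Tr}A^{2k-2}\le2(\operatorname{Tr}A^{2k})^{1-1/k}\le2d^{-2}\operatorname{Tr}A^{2k}.
$$

There are fewer than $2k^2$ pairs of times, so some closed walk repeats no label. That walk is the required cycle. ∎

Fix $\eta\in(0,1)$ and set

$$
k=\lceil5\log_2K\rceil,\quad D=\lceil C_\eta\log^2K\log\log K\rceil,\quad \mu=\lceil256\eta^{-1}(1+\log2D)\rceil,\quad T=16kD.
$$

For any fixed $C_\eta$ and all large $K$, we have $\mu\le1000\eta^{-1}\log\log K$. We can therefore choose $C_\eta$ so that, for all large $K$,

$$
(\eta D/36)^2>16k^2D\mu. \tag{3.1}
$$

For each $(i,j)$, partition the rows into *segments*. A cycle of $\sigma_{ij}$ of length less than $D$ is one *short* segment. Every other cycle is cut into *long* segments, each having at least $D$ and fewer than $2D$ consecutive elements. We distinguish three properties of a port $(i,j,a,a')$.

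- It is *separated* if $a$ and $a'$ lie in different segments. At most $2DK^3$ ports are not separated.
- It is *long* if both rows lie in long segments.
- It is *clean* if the four positions of its rectangle have four distinct nonzero owners, with $o(a,\pi_i(a))=i$ and $o(a',\pi_j(a'))=j$.

A separated port that is not long is easy to handle. Exchange $\pi_i$ and $\pi_j$ on a short segment containing one of its rows. This preserves the load and puts both negative positions in one layer, where a swap finishes. Hence

$$
\text{a separated port that is not long has its rectangle realized within }\{i,j\}\text{ at cost at most }2D. \tag{3.2}
$$

The *opposite* of a clean port $\omega$ is

$$
\bar\omega=\big(o(a,\pi_j(a')),\ o(a',\pi_i(a)),\ a,\ a'\big).
$$

This defines an involution on the clean ports, and $Q(\bar\omega)=-Q(\omega)$. For fixed $(i,j,a)$, each of the two layers of $\bar\omega$ depends injectively on $a'$.

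Finally, call $(i,j,a)$ *transferable in $S$* if the zero matrix has a realization $\pi'$ within $S$, of cost at most $T$, with $\pi_j'(a)=\pi_i(a)$.

**Lemma 6.** *Let $K$ be large in terms of $\eta$. For every stack and every set $S$ of nonzero layers, at most $\eta K^4$ ports $(i,j,a,a')$ are clean and long, have all four owners in $S$, and have $(i,j,a)$ not transferable in $S$.*

*Proof.* Call these ports *bad*, and suppose there are more than $\eta K^4$ of them.

*Step 1: chains.* Give each long separated port coordinates $x,y\in\{0,\dots,2D-1\}$. Here $x$ is the rank of $a$ in its segment along $\sigma_{ij}$, and $y$ is the rank of $a'$ in its segment along $\sigma_{ij}^{-1}$. Choose $\lambda\in[1,2]$ uniformly at random. Two such ports lie in the same *chain* if they have the same $(i,j)$, the same ordered pair of segments, and the same value of $\lfloor y-\lambda x\rfloor$.

There are at most $K^2(K/D)^2\cdot6D=6K^4/D$ chains. Within a chain, $x$ determines $y$, and $x'>x$ implies $y'-y>\lambda(x'-x)-1\ge0$. So a chain has at most $2D$ ports, and both coordinates increase strictly along it. Lemma 4 applies to any two of its ports, at cost at most $8D$.

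*Step 2: selection.* Say that two clean ports *clash* if they lie in one chain and their opposites share a layer. Fix a clean, long, separated port with first coordinate $x$. For each $x'\ne x$, at most four clean ports with the same layers and segments, and with first coordinate $x'$, have an opposite sharing a layer with its opposite. Each of these lies in its chain with probability at most $2/|x-x'|$. So the expected number of clashes of the fixed port is at most $16(1+\log2D)$.

By Markov's inequality, we can fix $\lambda$ so that at most $\eta K^4/16$ ports have $\mu$ or more clashes. Discard a bad port if it or its opposite has $\mu$ or more clashes, or is not separated. For large $K$, at least $\frac34\eta K^4$ bad ports remain.

In each chain, select the first, third, fifth, and so on, of the remaining bad ports. At least $\eta K^4/3$ ports are selected. A bad port lies strictly between any two selected ports of a chain. Consequently, the realization that Lemma 4 gives for two selected ports has $\pi_j'(a)=\pi_i(a)$ for some bad port $(i,j,a,a')$.

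It now suffices to complete one such realization to a realization of zero, of total cost at most $T$, by using other layers of $S$. This will contradict the definition of a bad port.

*Step 3: the case of short opposites.* Suppose at least half of the selected ports have an opposite that is not long. Some chain contains at least $\eta D/36$ of them, which exceeds $\mu$ by (3.1). So two of them, $\omega$ and $\omega'$, do not clash.

Realize $Q(\omega)+Q(\omega')$ by Lemma 4. Realize $-Q(\omega)$ and $-Q(\omega')$ by applying (3.2) to the opposites. The three pairs of layers are disjoint and lie in $S$. The total cost is at most $12D\le T$, as required.

*Step 4: the case of long opposites.* Otherwise, form a bipartite multigraph on two copies of the set of chains. Each selected port with a long opposite gives an edge from the first copy of its chain to the second copy of its opposite's chain. Label each chain by its two layers.

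This graph has at most $12K^4/D\le2^k$ vertices and at least $\eta K^4/6$ edges. Its average degree is at least $\eta D/36$, and its maximum degree is at most $2D$. The two conditions on labels in Lemma 5 follow from cleanness and from Step 2. By (3.1), there is a cycle of length $2k$ whose chains have pairwise disjoint pairs of layers. All these layers lie in $S$.

At each vertex of the cycle, apply Lemma 4 to the two ports given by its edges. Each edge contributes $Q(\omega)+Q(\bar\omega)=0$. We have thus realized zero at cost at most $2k\cdot8D=T$. Any vertex in the first copy uses two selected ports, which gives the contradiction. ∎

We next pass from transfers to rectangles.

**Lemma 7.** *Fix $\eta,\theta,\delta\in(0,1)$, and consider a $\delta K$-balanced stack. Let $S$ contain each nonzero layer independently with probability $\theta$. Independently, let $Q$ be the rectangle of a uniform quadruple. Consider the event that both negative positions of $Q$ have owners in $S$, but $Q$ has no realization within $S$ of cost at most $T+2$. Its probability is at most*

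$$
4\delta+\eta\theta^{-2}+o(1)
$$

*as $K\to\infty$, uniformly in the stack.*

*Proof.* A given position of $Q$ has owner $0$ with probability at most $\delta+1/K$. Two given positions have the same nonzero owner with probability at most $1/K$. The remaining quadruples correspond bijectively to the clean ports. So we count the clean ports $(i,j,a,a')$ with $i,j\in S$ that have no such realization. By (3.2), all but $2DK^3$ of them are long.

For each transferable triple $(i,j,a)$, fix a transfer $\pi'$. For all but $T$ values of $a'$ we have $\pi_j'(a')=\pi_j(a')$. Layer $j$ of $\pi'$ then contains both negative positions, and a swap realizes $Q$. So transferable triples account for at most $TK^3$ failures.

For any triple $\tau=(i,j,a)$, let $w_\tau$ be the number of clean long ports extending it. Let $Y_\tau$ count those whose opposite has both layers in $S$. Then $\mathbb EY_\tau=\theta^2w_\tau$. Each layer occurs in at most two of these opposites, so $\operatorname{Var}Y_\tau\le3K$.

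Let $\mathcal N$ be the set of triples with $i,j\in S$ that are not transferable in $S$. Lemma 6 gives $\sum_{\tau\in\mathcal N}Y_\tau\le\eta K^4$ for every $S$. Hence

$$
\theta^2\,\mathbb E\sum_{\tau\in\mathcal N}w_\tau\le\eta K^4+\sum_\tau\mathbb E|Y_\tau-\theta^2w_\tau|\le\eta K^4+K^3\sqrt{3K}.
$$

Adding the contributions and dividing by $K^4$ proves the claim. ∎

A repair rectangle need not be typical, so we decompose it into typical ones. Write $\varepsilon=\delta+1/K$. A random variable is *nearly uniform* if its law is within $O(\varepsilon)$ of the uniform law in total variation. All implied constants below are absolute.

**Lemma 8.** *In a $\delta K$-balanced stack, let $Q_0$ be a rectangle whose negative positions have distinct nonzero owners. There are $77$ random quadruples, each nearly uniform, whose rectangles $Q_1,\dots,Q_{77}$ satisfy the following with probability $1-O(\varepsilon)$.*

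1. *The matrix $Q_0-\sum_{l=1}^{77}Q_l$ has a realization of cost at most $48$ within a set $B$ of twelve nonzero layers.*
2. *The $154$ owners of the negative positions of $Q_1,\dots,Q_{77}$ are distinct, nonzero and outside $B$.*

*Proof.* We represent matrices by closed walks that alternate between rows and columns. A *positive step* $a\to b$ from a row to a column contributes $E_{ab}$. A *negative step* $b\to a$ contributes $-E_{ab}$. Rectangles are the closed walks of length four. A step is nearly uniform if its position is.

Balancedness gives two facts:

- The owner of a uniform position on a fixed line is a nearly uniform layer.
- For a uniform layer $i$ and fixed $a,b$, both $\pi_i(a)$ and $\pi_i^{-1}(b)$ are nearly uniform.

*Step 1: three rules.* A *detour* $b\leadsto_i a$ is the path

$$
b\to a_1\to b_1\to a_2\to b_2\to a,
$$

where $a_1,a_2$ are newly drawn independent uniform rows and $b_t=\pi_i(a_t)$. If each of $b$, $a$ and $i$ is nearly uniform, so are all five steps.

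Given a negative step $b\to a$ with owner $i$, we use the following replacements.

| Rule | Old path | New path |
|---|---|---|
| R1 | $b\to a$ | $b\leadsto_i a$ |
| R2 | $b\to a\to b'$ | $b\leadsto_i\pi_i^{-1}(b')\to b'$ |
| R3 | $a'\to b\to a$ | $a'\to\pi_i(a')\leadsto_i a$ |

Suppose $i\ne0$. The old path followed by the reversed new path is a closed walk whose negative steps are three or four tokens of layer $i$. If these tokens are distinct, a cyclic shift of their values realizes that walk within $\{i\}$, at cost at most $4$. If $i=0$, we apply the rule formally and count the outcome as a failure.

We apply R2 only when $b$ is uniform conditionally on $(a,b')$. Then $i$ and $\pi_i^{-1}(b')$ are nearly uniform conditionally on $(a,b')$. So the steps of the detour are nearly uniform, and the last step is nearly uniform whenever $b'$ is. Symmetrically, we apply R3 only when $a$ is uniform conditionally on $(a',b)$. Under these conditions, the tokens used by any rule are distinct with probability $1-O(1/K)$.

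*Step 2: making every step nearly uniform.* Write $Q_0$ as $b\to a\to b'\to a'\to b$. Apply R1 to $b\to a$, obtaining

$$
b\to a_1\to b_1\to a_2\to b_2\to a.
$$

Its middle step is uniform. Apply R1 to that step, obtaining the nearly uniform steps

$$
b_1\to a_3\to b_3\to a_4\to b_4\to a_2.
$$

Now apply R3 to $a_1\to b_1\to a_3$, and R2 to $b_4\to a_2\to b_2$. In the resulting path from $b$ to $a$, every step is nearly uniform except $b\to a_1$ and $b_2\to a$. Treat $b'\to a'$ in the same way, with independent primed variables.

Two pieces remain:

$$
b_2\to a\to b'\to a_1'\qquad\text{and}\qquad b_2'\to a'\to b\to a_1.
$$

In the first, apply R2 to $b_2\to a\to b'$. The new path ends with a step $\hat a\to b'$, where $\hat a$ is nearly uniform and is a function of $b_2$. Since $a_1'$ is independent of $b_2$, we may then apply R3 to $\hat a\to b'\to a_1'$. Treat the second piece likewise.

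We have applied twelve rules, each adding four steps. The result is a closed walk $v_1\to\dots\to v_{52}\to v_1$, all of whose steps are nearly uniform.

*Step 3: filling the walk.* Draw independent uniform $w_1,\dots,w_{52}$, where $w_t$ is a column if $v_t$ is a row, and a row otherwise. The walk is the sum of the following $77$ rectangles, with indices taken modulo $52$:

$$
\begin{aligned}
&v_t\to v_{t+1}\to w_{t+1}\to w_t\to v_t &&(1\le t\le52),\\
&w_1\to w_{2t}\to w_{2t+1}\to w_{2t+2}\to w_1 &&(1\le t\le25).
\end{aligned}
$$

Each has a nearly uniform quadruple. Each edge with an endpoint among the $w_t$ is traversed once in each direction.

*Step 4: the owners.* List the two original negative steps, the three negative steps of each detour, and the edges with an endpoint among the $w_t$. Every item is used as a negative step exactly once, either by a rule or by one of the $77$ rectangles. So it suffices to show that the owners of the items are distinct and nonzero.

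Take two items, not both original, and consider the stage at which the later one is created. Some variable drawn at that stage affects exactly one of the two. Condition on the past and on the other variables of that stage. Then one position is fixed, while the other is uniform on a line. Their owners are therefore equal and nonzero with probability at most $1/K$. Likewise, a new item has owner $0$ with probability at most $\varepsilon$. A union bound completes the proof. ∎

We can now prove the polylogarithmic bound.

**Theorem 3.** *For $2\le n\le K-1$ we have $\beta^*(n,K)=O(\log^3K\log\log K)$.*

*Proof.* Put $\theta=1/78$ and $\gamma=\frac12\theta^{166}$. Let $\eta$ and $\delta$ be small absolute constants, specified below. Since $\beta^*\le2K^2$, we may assume that $K$ is large.

Let $Q_0$ be a repair rectangle in a $\delta K$-balanced stack. If its negative positions have the same owner, one swap realizes it. Otherwise apply Lemma 8. Independently, assign each nonzero layer to one of the classes $S_0,\dots,S_{77}$, uniformly and independently.

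For small $\delta$, the following hold together with probability at least $\gamma$:

- the conclusions of Lemma 8 are satisfied;
- $B\subseteq S_0$;
- for every $l\ge1$, the owners of both negative positions of $Q_l$ lie in $S_l$.

Consider the event that some $Q_l$ has these two owners in $S_l$ but has no realization within $S_l$ of cost at most $T+2$. By Lemma 7, its probability is at most

$$
77\big(\eta\theta^{-2}+O(\delta)+o(1)\big).
$$

Choose $\eta$ and $\delta$ so that this is less than $\gamma$ for large $K$.

There is then an outcome in which $Q_0-\sum_{l=1}^{77}Q_l$ and $Q_1,\dots,Q_{77}$ are all realized within their own classes. The classes are disjoint, so $Q_0$ has a realization of cost at most

$$
R=77(T+2)+48=O(\log^3K\log\log K).
$$

Lemma 3 with $h=\lfloor\delta K\rfloor$ completes the proof. ∎

## 4 Conclusions and Perspectives

We have estimated the penalty parameter needed for normalized multi-affine objectives on equal-mass transport constraints. By Theorems 1 and 2, a single parameter works for a family of sizes $(n,K)$ if and only if $\sup n/K<1$ on that family. By Theorems 1 and 3, the worst threshold over $n$ lies between $\frac18\log K-3$ and $O(\log^3K\log\log K)$. With unequal masses, there is no bound in terms of $n$ and $K$ alone, already for $n=2$.

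Our bounds do not match. It is open whether $\beta^*(n,K)=O(1+\log\kappa)$, which would make Theorem 1 sharp for all sizes. The extra factors in Theorem 3 come from requiring disjoint pairs of layers along the cycle in Lemma 6. The constant in that theorem is also far too large to guide a numerical choice of $\beta$, and a practical estimate would need a more economical argument.
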